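# The Price of Continuity in Sparse and Rigid Graph Representations of Molecules

Claude

*Autonomous unpublished manuscript*

## Abstract

The spherical convex hull (SCHull) graph of Wang et al. (2025) has fewer than three edges per atom, and its attributes determine a generic molecule. We ask how sparse a graph can be if it is invariant under rigid motions, its edges fade in and out continuously, and its attributes determine the shape locally at every admissible configuration.

For non-coplanar clouds of $m\ge5$ distinct points, we prove that at least $5m-17-2\alpha(m-4)$ scalar attributes must be active at some cloud. Here $\alpha$ counts the ones in the binary expansion. The bound holds for distances, angles, and any other continuous invariants. When the nodes are numbered, $5m-14$ edge lengths suffice, so the optimal edge-to-node ratio for edge lengths is asymptotically 5.

On the non-coplanar clouds that satisfy the standing assumption of SCHull, we prove a lower bound of $4m-O(\log m)$ attributes. We match it, again for numbered nodes, by a linear-time construction that uses the $m$ distances to the centroid and at most $3m-4$ edge lengths.

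## 1 Introduction

A graph neural network (GNN) for molecules starts from a rule that turns atomic coordinates into an attributed graph. The cost of message passing grows with the number of edges, so the graph should be sparse. An invariant network sees the geometry only through the attributes, so they should determine the shape. Wang et al. (2025) achieve both for generic clouds of $m$ points. Their SCHull graph is connected and has at most $3m-6$ edges. It stores a length and a dihedral angle on each edge, and the distance to the centroid on each node.

Atoms move, however, and the graph has to change with them. An edge that appears abruptly can make the network's output jump, which destabilizes molecular dynamics (Han et al., 2026). The usual remedy is to multiply each message by a continuous envelope that vanishes when the edge is absent. Wang et al. (2025, Appendix B) ask how the choice of graph and attributes affects the continuity of the resulting model. They also leave non-generic clouds open.

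Counting degrees of freedom suggests that these requirements might be cheap. Every non-coplanar cloud has $3m-6$ pairwise distances that determine it to first order. When such a set is about to degenerate, one can fade in a replacement edge before removing the old one. The question is how many replacements must be under way at the same time. We show that the answer is about $2m$, however the replacements are scheduled and whichever invariant attributes are used.

### 1.1 Our Contributions

We study constructions that are *stable*, meaning that continuous envelopes exist, and *robustly rigid*, meaning that the attributes active at a cloud separate the shapes near it. Section 2 gives the definitions.

- **All non-coplanar clouds.** A construction invariant under rotations and translations needs $5m-O(\log m)$ attributes (Theorem 3.2). For numbered nodes, $5m-14$ edge lengths suffice (Theorem 3.3). At $m=1000$, the optimum lies between 4971 and 4986.
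- **The domain of SCHull.** A construction that is also invariant under reflections needs $4m-O(\log m)$ attributes (Theorem 3.4). If these are edge lengths and centroid distances, the edge count $3m$ of SCHull can therefore be lowered by at most $O(\log m)$.
- **A matching explicit graph.** On that domain and for numbered nodes, we construct a graph with at most $3m-4$ edges and no dihedral angles (Theorem 3.5). It uses at most $4m-4$ scalars, where SCHull uses up to $7m-12$. It also determines every generic cloud globally.

Table 1 converts these bounds into edge counts.

| Attributes | Domain of SCHull | All non-coplanar clouds |
|---|---|---|
| Edge lengths | $\ge 4m$ | $\mathbf{5m}$ |
| Edge lengths and centroid distances | $\mathbf{3m}$ | $\ge 4m$ |
| Any two scalars per edge and one per node | $\ge 1.5m$ | $\ge 2m$ |

Table 1: Worst-case number of edges of a stable, E(3)-invariant, robustly rigid construction, up to $O(\log m)$. Bold entries are attained for numbered nodes.

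### 1.2 Organization

Section 2 defines the setting and reviews earlier work. Section 3 gives the reduction behind both lower bounds, then treats the two domains and discusses the hypotheses. Appendix A states the published results we use, and Appendix B contains the remaining proofs.

## 2 Background and Some Related Works

**Point clouds.** Let $m\ge5$. A cloud is a tuple $X=(x_1,\dots,x_m)$ of distinct points of $\mathbb R^3$, with centroid $\bar x$. Two clouds are *congruent* if an element of the Euclidean group E(3) maps the $i$-th point of one to the $i$-th point of the other for every $i$. We write SE(3) for the orientation-preserving subgroup. We use three open domains:

- $\mathcal N_m$ consists of all non-coplanar clouds.
- $\mathcal A_m\subset\mathcal N_m$ consists of the *asymmetric* clouds, whose distance matrix is preserved by no nontrivial permutation.
- $\mathcal S_m\subset\mathcal N_m$, the *domain of SCHull*, consists of the clouds satisfying equation (3) of Wang et al. (2025):

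$$x_i\ne\bar x\ \text{ for all } i,\qquad \frac{x_i-\bar x}{\|x_i-\bar x\|}\ne\frac{x_j-\bar x}{\|x_j-\bar x\|}\ \text{ for all } i\ne j.\tag{1}$$

**Attributed graph constructions.** We record a construction by listing the scalars it can produce and the clouds at which it produces them.

**Definition 2.1.** A *construction* on a domain $\Omega$ is a finite family of sets $U_j\subseteq\Omega$ and functions $f_j:U_j\to\mathbb R$. Attribute $j$ is *active* at $X$ if $X\in U_j$. The *size* of the construction is the largest number of attributes active at one cloud. The construction is *stable* if every $U_j$ is open and every $f_j$ is continuous. It is *invariant* under a group if all $U_j$ and $f_j$ are.

In an *edge-length construction*, the attributes are indexed by pairs of nodes and equal their distances. The active pairs are the edges.

Openness of $U_j$ is equivalent to the existence of a continuous envelope $w_j\ge0$ that is positive exactly on $U_j$. Indeed, for open $U_j$ we may take

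$$w_j(X)=\min\{1,\operatorname{dist}(X,\Omega\setminus U_j)\}.\tag{2}$$

This envelope is invariant whenever $U_j$ is. Radial cutoff graphs, defined by a strict inequality, are stable. So is the edge set of SCHull on $\mathcal S_m$: an edge of an inscribed polyhedron lies in a plane with all other vertices strictly on one side, and this is an open condition.

**Rigidity.** We require the attributes already active at a cloud to control the nearby shapes.

**Definition 2.2.** A stable construction is *robustly rigid* if every $X\in\Omega$ has a neighborhood $N_X$ with the following property. The attributes active at $X$ are active throughout $N_X$, and two clouds of $N_X$ on which these attributes agree are congruent.

Smooth invariant attributes are *infinitesimally rigid* at $X$ if the only velocities annihilated by all their differentials are those of rigid motions. Equivalently, the error in the shape near $X$ is bounded by a constant times the error in the attributes.

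For a stable construction, infinitesimal rigidity at every cloud implies robust rigidity. The reason is that $\mathcal N_m/\mathrm E(3)$ is a manifold, the active attributes define an immersion of it near $X$, and immersions are locally injective. Our lower bounds assume only robust rigidity, while our upper bounds provide infinitesimal rigidity.

**Separation power of geometric GNNs.** Sverdlov & Dym (2025) characterize generic separation by distance-based GNNs through the global rigidity of the graph. Wang et al. (2025) obtain generic separation with fewer than $3m$ edges. Stronger architectures on complete graphs separate all clouds (Delle Rose et al., 2023; Li et al., 2025).

For a fixed list of continuous invariants, $6m+1$ scalars suffice (Dym & Gortler, 2025), and dimension counting shows that $3m-6$ are necessary. We are not aware of an earlier lower bound beyond this count for graphs that adapt to the cloud.

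**Topological lower bounds.** Dym et al. (2024) prove obstructions to continuous canonicalization. Closest to our method, Heinosaari et al. (2013) use non-embedding theorems for projective spaces to bound the number of fixed measurements in quantum tomography. Related bounds appear in Kech et al. (2015) and Wang & Xu (2019). We follow their idea. The additional steps here are to handle measurements that vary with the input, to find obstructions that avoid coincident and coplanar points, and to match the bounds with graphs.

Our integrality computation adapts that of Atiyah & Hirzebruch (1959) to a quadric. It uses the standard Thom class argument, found for example in Furuta (2001).

## 3 Main Results

### 3.1 Compressing an Adaptive Graph

A construction of size $b$ may draw on many more than $b$ attributes in total. The following lemma shows that nearby clouds can nevertheless be compared in a single copy of $\mathbb R^b$.

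**Lemma 3.1.** *Consider a stable, robustly rigid construction of size $b$ on $\Omega$, invariant under a subgroup of E(3). There is a continuous map $G:\Omega\times\Omega\to\mathbb R^b$ with the following properties.*

1. *$G$ is invariant under that subgroup in each argument, and $G(X',X)=-G(X,X')$.*
2. *For each compact $K\subset\Omega$ there is $\delta_0>0$ such that $G(X,X')\ne0$ whenever $X,X'$ are non-congruent and lie within $\delta_0$ of the same cloud of $K$.*

*Proof.* Number the attributes $1,2,\dots$ and put $v_j=(1,j,\dots,j^{b-1})$. Any $b$ or fewer of these Vandermonde vectors are linearly independent. With the envelopes (2), define

$$G(X,X')=\sum_j w_j(X)\,w_j(X')\,\big(\arctan f_j(X)-\arctan f_j(X')\big)\,v_j ,$$

where a term is zero unless attribute $j$ is active at both clouds. Each term is continuous because $\arctan$ is bounded. Property 1 is immediate.

At most $b$ coefficients are nonzero. Hence $G(X,X')=0$ forces every attribute active at both clouds to agree on them. By compactness, there is $\delta_0>0$ such that each $\delta_0$-ball centered in $K$ lies in one of the neighborhoods of Definition 2.2. This gives property 2. $\square$

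We apply $G$ to two opposite perturbations of a cloud. The result is a nowhere-vanishing odd function of the perturbation. If the perturbations form a sufficiently twisted vector bundle over a family of shapes, such a function exists only for large $b$.

### 3.2 Optimal Sparsity on All Non-Coplanar Clouds

Let $\alpha(q)$ denote the number of ones in the binary expansion of $q$.

**Theorem 3.2.** *Every stable, SE(3)-invariant, robustly rigid construction on $\mathcal N_m$, or even on $\mathcal A_m$, has size at least*
$$5m-17-2\alpha(m-4).$$

For $m\ge12$ this exceeds $3m$. No permutation symmetry is assumed, so the bound also covers rules that use atom types or sequence positions.

The clouds in the proof have fixed, distinct coordinates along an axis, so their points stay uniformly apart. Only the transverse coordinates vary. Modulo rotations about the axis, these clouds form a complex quadric of real dimension $2m-8$. Nearly all of that dimension is added to the count $3m-6$.

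**Theorem 3.3.** *There are stable, E(3)-invariant edge-length constructions, connected and infinitesimally rigid at every cloud of their domain, as follows.*

1. *On $\mathcal N_m$, a construction with at most $5m-14$ edges that uses the numbering of the nodes.*
2. *On $\mathcal A_m$, a permutation-equivariant construction with at most $6m-12$ edges.*

Theorem 3.2 and part 1 differ by $3+2\alpha(m-4)$, which equals five when $m-4$ is a power of two. Thus, for numbered nodes, angles or learned invariants can save only logarithmically many scalars over plain distances.

### 3.3 Optimal Sparsity on the Domain of SCHull

Condition (1) rules out the family used for Theorem 3.2. A smaller obstruction remains, caused by reflection symmetry. Let $\iota(q)$ be the least dimension of a Euclidean space in which $\mathbb{RP}^q$ immerses.

**Theorem 3.4.** *For all sufficiently large $m$, every stable, E(3)-invariant, robustly rigid construction on $\mathcal S_m$ has size at least*
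$$2m-2+\iota(m-4)\ \ge\ 4m-O(\log m).$$

We now build a graph that matches this bound. For $X\in\mathcal S_m$, put $W=\{4,\dots,m\}$ and

$$y_i=x_i-\bar x,\qquad [u,v]=|\det(y_1,y_u,y_v)|,\qquad \theta=\frac{\|y_1\times y_2\|}{\|y_1\times y_2\|+\|y_1\times y_3\|}.$$

By (1), at most one node $v\ne1$ has $y_v$ parallel to $y_1$, so $\theta$ is defined. Split $(\frac13,\frac23)$ into $m-3$ disjoint open intervals $(a_v,b_v)$ of equal length, indexed by $v\in W$. Write $t_+=\max(t,0)$.

**Step 1: Attach the nodes to hubs.** Join node 1 to every other node, and join 2 to 3. Join $v\in W$ to node 2 if $\theta>a_v$, and to node 3 if $\theta<b_v$.

**Step 2: Score the attachments.** Introduce a symbol $*$ standing for the pair of hubs $\{2,3\}$. Define

$$\kappa_*=[2,3],\qquad \kappa_v=\Big([2,v]+(\tfrac13-\theta)_+\Big)\Big([3,v]+(\theta-\tfrac23)_+\Big)\quad(v\in W).$$

Let $\kappa$ be the largest score. Appendix B.5 shows that $\kappa>0$. Each $v\in W\cup\{*\}$ has *supply* $(\kappa_v-\kappa/2)_+$. Each $v\in W$ has *demand* $(\kappa/2-\kappa_v)_+$, and $*$ has demand 1.

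**Step 3: Brace the weak nodes.** Split $(0,1)$ into consecutive open intervals with lengths proportional to the demands, in the order $*,4,\dots,m$. Do the same for the supplies. *Pair* $u$ with $t$ when the demand interval of $u$ meets the supply interval of $t$. This is the northwest corner rule for transportation problems. For each pair:

- if both members lie in $W$, join them;
- if exactly one member lies in $W$, join it to both 2 and 3.

**Theorem 3.5.** *Give this graph its edge lengths and the node attributes $\|x_i-\bar x\|$. The resulting construction on $\mathcal S_m$, which uses the numbering of the nodes, has the following properties.*

1. *It is stable and E(3)-invariant, and it takes $O(m)$ real-arithmetic operations, including square roots.*
2. *The graph is connected and has at most $3m-4$ edges.*
3. *The attributes are infinitesimally rigid at every $X\in\mathcal S_m$.*
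4. *If the coordinates of $X$ are algebraically independent, then every cloud with the same centroid distances and the same lengths on the edges chosen for $X$ is congruent to $X$.*

### 3.4 Some Further Discussions

The constant 5 depends on stability, adaptivity and non-coplanarity, as the next proposition shows.

**Proposition 3.6.** *Consider edge lengths only.*

1. *Without stability, there is an E(3)-invariant choice of $3m-6$ edges that is infinitesimally rigid at every cloud of $\mathcal N_m$.*
2. *A graph that does not depend on the cloud and is robustly rigid on $\mathcal N_m$ is complete.*
3. *A graph whose lengths separate all shapes near a coplanar cloud is complete.*

*Remark 3.7.* Robust rigidity is a local property required at every cloud. The guarantee of Wang et al. (2025, Theorem 3.6) is a global property required at generic clouds. Our lower bounds do not apply to constructions that are only generically rigid. They also do not apply when each cloud is merely an isolated solution of its own constraints. Conversely, Theorem 3.3 does not assert global uniqueness.

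## 4 Concluding Remarks

For numbered nodes, we have determined the least size of a stable, E(3)-invariant, robustly rigid construction up to a logarithmic term. It is $5m$ on all non-coplanar clouds and $4m$ on the domain of SCHull.

Two questions remain. For permutation-equivariant edge-length constructions on asymmetric clouds, our results place the asymptotic ratio only between 5 and 6. Also, Theorem 3.3 is an existence proof, and we do not know an efficient construction with $5m$ edges.

## A Results Used from the Literature

An *odd map* from a vector bundle $E$ to $\mathbb R^b$ is a continuous map $g$ from the unit sphere bundle of $E$ to $\mathbb R^b\setminus\{0\}$ with $g(-v)=-g(v)$. We write $K$ for complex K-theory.

**(F1) Thom isomorphism** (Segal, 1968). Let $E$ be a complex $\mathbb Z_2$-vector bundle over a compact space $B$. The compactly supported group $K_{\mathbb Z_2}(E)$ is a free $K_{\mathbb Z_2}(B)$-module on one generator, the Thom class. Its restriction to the zero section is $\sum_i(-1)^i\Lambda^iE$. If $\mathbb Z_2$ acts trivially on $B$, then $K_{\mathbb Z_2}(B)=K(B)[\sigma]/(\sigma^2-1)$, where $\sigma$ is the sign representation.

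**(F2) Gysin map** (Atiyah & Hirzebruch, 1962). Let $H=\mathcal O(1)$ and $h=1-H^{-1}$, so that $K(\mathbb{CP}^{n-1})=\mathbb Z[h]/(h^n)$. The inclusion $i$ of a smooth quadric hypersurface $Q$ induces a homomorphism of $K(\mathbb{CP}^{n-1})$-modules $i_!:K(Q)\to K(\mathbb{CP}^{n-1})$. It satisfies $i_!(1)=1-H^{-2}=h(2-h)$.

**(F3) Odd maps and linear maps** (Haefliger & Hirsch, 1962). The inclusion of the linear isometric embeddings $\mathbb R^r\to\mathbb R^b$ into the space of odd maps $S^{r-1}\to S^{b-1}$ is $(2(b-r)-2)$-connected. Consequently, if a real bundle of rank $r$ over a finite complex of dimension at most $2(b-r)-2$ has an odd map to $\mathbb R^b$, then it embeds in the trivial bundle of rank $b$.

**(F4) Immersion criterion** (Hirsch, 1959). Let $M$ be a smooth $q$-manifold. If $TM\oplus\nu$ is stably trivial for a bundle $\nu$ of rank $c\ge1$, then $M$ immerses in $\mathbb R^{q+c}$.

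**(F5) Non-immersion theorem** (Davis, 1984). For $\ell\ge1$, the space $\mathbb{RP}^{2(\ell+\alpha(\ell)-1)}$ does not immerse in $\mathbb R^{4\ell-2\alpha(\ell)}$.

**(F6) Matroid complexes** (Björner, 1992). The independence complex of a matroid of rank $j\ge1$ is $(j-2)$-connected. Here $(-1)$-connected means nonempty.

**(F7) Triangulation** (Łojasiewicz, 1964). Given finitely many semianalytic subsets of a second-countable real-analytic manifold, there is a locally finite triangulation in which each subset is a union of open simplices.

## B Missing Proofs and Additional Details

### B.1 Proof of Theorem 3.2

For a complex bundle $E$, write $\Lambda(E)=\sum_i\Lambda^iE$. This class is multiplicative under direct sums, and $\Lambda(\mathbb C)=2$.

**Lemma B.1.** *If a complex bundle $E$ over a compact space $B$ has an odd map to $\mathbb C^k$, then $\Lambda(E)$ divides $2^k$ in $K(B)$.*

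*Proof.* Normalize the odd map and extend it homogeneously. This gives a norm-preserving, hence proper, map $E\to B\times\mathbb C^k$ over $B$. It is equivariant when $\mathbb Z_2$ acts by $-1$ on the fibers.

By (F1), it pulls the Thom class of $B\times\mathbb C^k$ back to $a$ times the Thom class of $E$, for some $a\in K_{\mathbb Z_2}(B)$. Restriction to the zero section gives
$$(1-\sigma)^k=a\sum_i(-\sigma)^i\Lambda^iE.$$
Now substitute $\sigma=-1$. $\square$

*Proof of Theorem 3.2.* A construction on $\mathcal N_m$ restricts to one on $\mathcal A_m$, so we work on $\mathcal A_m$. Let $b$ be the size, and put $n=m-2$ and $q=m-4$.

**The family of clouds.** Identify $\mathbb R^3$ with $\mathbb R\times\mathbb C$. For $t\in\mathbb R^m$ and $\zeta=(\zeta_3,\dots,\zeta_m)\in\mathbb C^n$, define
$$X(t,\zeta)=\big((t_1,0),(t_2,0),(t_3,\varepsilon\zeta_3),\dots,(t_m,\varepsilon\zeta_m)\big).$$
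Fix $t_i=2^i$, and let $\zeta$ range over the compact set
$$Z=\Big\{\zeta\in\mathbb C^n:\ \|\zeta\|=1,\ \sum_i\zeta_i^2=0\Big\}.$$

These clouds are non-coplanar. Indeed, a plane containing one of them would contain the axis $\mathbb R\times\{0\}$. All $\zeta_i$ would then lie on one real line through 0, which gives $|\sum_i\zeta_i^2|=1$.

No nontrivial permutation preserves the matrix $(|t_i-t_j|)$. Hence, for a small fixed $\varepsilon>0$, all these clouds lie in $\mathcal A_m$.

Multiplying $\zeta$ by a unit complex number rotates the cloud about the axis. The quotient $Q=Z/S^1$ is a smooth quadric in $\mathbb{CP}^{n-1}$.

**The perturbations.** Let $u=(0,u_2,\dots,u_m)\in\mathbb R^m$ and $s\in\mathbb R$. Let $\eta\in\mathbb C^n$ be Hermitian-orthogonal to $\zeta$. For $\|(u,s,\eta)\|=1$ and $0<\delta<1/2$, set
$$X_\pm=X\big(t\pm\delta u,\ (1\pm\delta s)\zeta\pm\delta\eta\big).$$

We claim that $X_+$ and $X_-$ are not congruent. A congruence would fix the first point and the ray toward the second, and hence the whole axis. This forces $u=0$. On $\mathbb C$, the congruence acts as $z\mapsto\omega z$ or as $z\mapsto\omega\bar z$, with $|\omega|=1$.

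- In the first case, the components along $\zeta$ give $\omega(1+\delta s)=1-\delta s$. Thus $\omega=1$ and $s=0$. The remaining components give $\eta=0$, contradicting $\|(u,s,\eta)\|=1$.
- In the second case, $\|\omega\bar\zeta-\zeta\|\le2\delta<1$. But $\bar\zeta$ is orthogonal to $\zeta$ because $\sum_i\zeta_i^2=0$, so this norm equals $\sqrt2$.

This proves the claim.

**The odd map.** Let
$$T=\{(\zeta,\eta):\zeta\in Z,\ \eta\perp\zeta\}/S^1,$$
where $S^1$ multiplies both entries. This is a complex bundle over $Q$. Splitting off the line spanned by $\zeta$ gives $T\oplus\mathbb C\cong H^{\oplus n}$.

For sufficiently small $\delta$, Lemma 3.1 shows that $G(X_+,X_-)$ never vanishes. It is invariant under $S^1$, and it changes sign when $(u,s,\eta)$ does. It is therefore an odd map from $\mathbb R^m\oplus T$ to $\mathbb R^b$.

Put $\mu=\lceil m/2\rceil$ and $c=\lceil(b-m)/2\rceil$. If $m$ is odd, extend the map homogeneously and take its product with the identity of $\mathbb R$. Pad the target with a zero coordinate if its dimension is odd. In all cases we obtain an odd map from $\mathbb C^\mu\oplus T$ to $\mathbb C^{\mu+c}$.

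**Integrality.** We have $2\Lambda(T)=(1+H)^n=H^n(2-h)^n$. By Lemma B.1, there is $a\in K(Q)$ with
$$2^{\mu+c+1}=2^\mu(2-h)^n\,a.$$
Apply $i_!$ and cancel $2^\mu$ in the torsion-free ring $\mathbb Z[h]/(h^n)$. By (F2),
$$2^{c+1}h(2-h)=(2-h)^n\,i_!(a).$$
The element $2-h$ is invertible in $\mathbb Q[h]/(h^n)$. Since $n=q+2$, we get
$$i_!(a)=2^{c-q}\,h\,(1-h/2)^{-(q+1)}.$$

The coefficient of $h^{q+1}=h^{n-1}$ on the right is $2^{c-2q}\binom{2q}{q}$, and it must be an integer. By Legendre's formula, the exponent of 2 in $\binom{2q}{q}$ is $\alpha(q)$. Hence $c\ge2q-\alpha(q)$, and
$$b\ \ge\ m+2c-1\ \ge\ m+4q-2\alpha(q)-1\ =\ 5m-17-2\alpha(m-4).\qquad\square$$

### B.2 Continuous Selection of Spanning Sets

For a matroid $M$ on a finite set $I$, let $\Delta_k(M)$ be the following simplicial complex. Its vertices are the spanning sets with at most $k$ elements, and its simplices are the chains of such sets.

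**Lemma B.2.** *If $M$ has rank $r\le k$, then $\Delta_k(M)$ is $(k-r-1)$-connected.*

*Proof.* The complex $\Delta_{|I|}(M)$ is a cone with apex $I$, so it is contractible. We may therefore assume $k<|I|$.

For $j\ge1$, one obtains $\Delta_{r+j}(M)$ from $\Delta_{r+j-1}(M)$ by attaching one cone for each spanning set $S$ of size $r+j$. The base of this cone consists of the chains of proper spanning subsets of $S$. Complementation in $S$ identifies those subsets with the nonempty independent sets of the dual matroid $(M|S)^*$, which has rank $j$.

By (F6), the base is $(j-2)$-connected. So the pair $(\Delta_{r+j}(M),\Delta_{r+j-1}(M))$ is $(j-1)$-connected. Applying this for all $j>k-r$ shows that $(\Delta_{|I|}(M),\Delta_k(M))$ is $(k-r)$-connected. The exact homotopy sequence of this pair finishes the proof. $\square$

The next lemma is a simplicial version of the selection argument of Michael (1956).

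**Lemma B.3.** *Let $B$ be a locally finite simplicial complex, with a matroid $M_\sigma$ on $I$ for each simplex $\sigma$. Suppose that*

- *every set that spans the matroid of a face of $\sigma$ also spans $M_\sigma$;*
- *$\operatorname{rank}M_\sigma+\dim\sigma\le k$ for every $\sigma$.*

*Then there is a continuous map $w:B\to\mathbb R_{\ge0}^I$ such that, at each point of each open simplex $\sigma$, the support of $w$ spans $M_\sigma$ and has at most $k$ elements. If a finite group acts compatibly on these data and permutes the simplices freely, then $w$ can be chosen equivariant.*

*Proof.* By induction on dimension, we construct a continuous map that sends each closed simplex $\sigma$ into $\Delta_k(M_\sigma)$. By the first assumption, the map already defined on $\partial\sigma$ takes values in this complex. By the second assumption and Lemma B.2, it extends over $\sigma$. In the equivariant case, extend over one simplex of each orbit and transport the extension to the others.

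A point of $\Delta_k(M_\sigma)$ is a convex combination of a chain of sets. Let $w$ be the same combination of their indicator vectors. Its support is the largest set with a positive coefficient, which spans $M_\sigma$ and has at most $k$ elements. $\square$

### B.3 Proof of Theorem 3.3

**Part 1.** Always include the $2m-3$ edges incident to node 1 or node 2. They make the graph connected.

Put $n=m-2$. For $v\ge3$, let $\zeta_v\in\mathbb R^2$ be the component of $x_v-x_1$ orthogonal to $x_2-x_1$, written in any orthonormal basis of that plane. Let $A$ be the $n\times2$ matrix with rows $\zeta_v$. It has rank two because $X$ is non-coplanar. Its column space
$$P(X)\in\operatorname{Gr}_2(\mathbb R^n)$$
does not depend on the basis, and it is continuous and E(3)-invariant in $X$.

Consider a velocity field that preserves the included lengths to first order. After subtracting a rigid motion, nodes 1 and 2 are at rest. The edges $1v$ and $2v$ then say that $v$ has no velocity along the axis and that $\langle\zeta_v,\dot\zeta_v\rangle=0$. Define linear functionals
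$$\ell_{uv}(\dot A)=(A\dot A^\top+\dot AA^\top)_{uv}\qquad(3\le u\le v\le m).$$
The included edges impose all equations $\ell_{vv}=0$. A further edge $uv$ imposes $\ell_{uv}=0$.

The common kernel of all these functionals consists of the matrices $AR$ with $R$ skew-symmetric. It is one-dimensional and corresponds to rotation about the axis. Hence the functionals have rank $2n-1$.

Take their linear matroid and contract the diagonal functionals $\ell_{vv}$. This gives a matroid $M$ on the pairs $u<v$. A set of pairs spans $M$ exactly when adding it to the included edges gives an infinitesimally rigid graph.

For $C\in\mathrm{GL}_2(\mathbb R)$, the substitution $(A,\dot A)\mapsto(AC,\dot AC^{-\top})$ preserves all the functionals. So both matroids depend only on $P(X)$. By (F7), we can triangulate $\operatorname{Gr}_2(\mathbb R^n)$ so that the uncontracted matroid is constant on each open simplex. Then $M$ and the set of zero rows of $A$ are constant there too.

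We check the assumptions of Lemma B.3. A set spans $M$ when, together with the diagonal functionals, it has the maximal rank $2n-1$. This is an open condition, which gives the first assumption.

Now suppose that $A$ has $z$ zero rows on the open simplex $\sigma$. The $n-z$ nonzero diagonal functionals involve different rows of $\dot A$, so they are independent. Moreover, $\sigma$ lies in a copy of $\operatorname{Gr}_2(\mathbb R^{n-z})$. Therefore
$$\operatorname{rank}M_\sigma+\dim\sigma\ \le\ (n-1+z)+2(n-z-2)\ \le\ 3n-5.$$

Apply Lemma B.3 with $k=3n-5$, and include the pair $uv$ whenever $w_{uv}(P(X))>0$. This is an open, invariant condition. The resulting graph is infinitesimally rigid and has at most $(2m-3)+(3n-5)=5m-14$ edges.

**Part 2.** The quotient $B=\mathcal A_m/\mathrm E(3)$ is a real-analytic manifold of dimension $3m-6$, on which the symmetric group $S_m$ acts freely. At each point, the differentials of the squared pairwise distances define a matroid on the pairs of nodes. It has rank $3m-6$, because the complete graph on a non-coplanar cloud is infinitesimally rigid. Its spanning sets are exactly the infinitesimally rigid graphs, and these are connected.

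Failure to be a basis is the vanishing of an analytic Gram determinant. By (F7), we can therefore triangulate $B/S_m$ so that the number of bases is constant on each open simplex. Lift this triangulation to $B$, where $S_m$ permutes the simplices freely.

Every basis remains a basis at nearby points. It follows that the matroid itself is constant on each open simplex, and that the first assumption of Lemma B.3 holds. The second holds with $k=2(3m-6)$. The equivariant form of the lemma gives the construction. $\square$

### B.4 Proof of Theorem 3.4

Put $q=m-4$ and $\ell=\lfloor q/2\rfloor-\lceil\log_2q\rceil$. For large $q$ we have $\ell\ge1$ and $2(\ell+\alpha(\ell)-1)\le q$. So (F5) gives
$$\iota(q)>4\ell-2\alpha(\ell)\ge2q-O(\log q).\tag{3}$$
This proves the second inequality of the theorem.

**The family of clouds.** Let $p_1,\dots,p_m\in\mathbb R^2$ be the vertices of a regular $m$-gon centered at 0. Lift $p_i$ to height $z_i$, where $z_1=z_2=z_3=0$ and $z=(z_4,\dots,z_m)\in S^q$. Call the resulting cloud $X(p,z)$.

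This cloud is non-coplanar. The horizontal part of $x_i-\bar x$ is $p_i$, so (1) holds. The clouds $X(p,z)$ thus form a compact subset of $\mathcal S_m$.

**The perturbations.** Let $u\in(\mathbb R^2)^m$ satisfy $u_1=0$ and $u_2\in\mathbb R(p_2-p_1)$. Such vectors form a space of dimension $2m-3$. For $\eta\in\mathbb R^{q+1}$ with $\|(u,\eta)\|=1$, set
$$X_\pm=X(p\pm\delta u,\ z\pm\delta\eta).$$

For small $\delta$, a congruence from $X_+$ to $X_-$ fixes the first point, the ray toward the second, and the half-plane containing the third. It is therefore the identity or the reflection in the horizontal plane. The identity forces $(u,\eta)=0$, and the reflection forces $z=0$. Both are impossible, so $X_+$ and $X_-$ are not congruent.

**The odd map.** By Lemma 3.1, $G(X_+,X_-)$ is nonzero for small $\delta$, and it is odd in $(u,\eta)$. By reflection invariance, it is unchanged under $(z,u,\eta)\mapsto(-z,u,-\eta)$.

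Let $\lambda$ be the tautological line bundle on $\mathbb{RP}^q$. We have obtained an odd map from
$$E=\mathbb R^{2m-3}\oplus\lambda^{\oplus(q+1)}\cong\mathbb R^{2m-2}\oplus T\mathbb{RP}^q ,$$
a bundle of rank $r=2m-2+q$.

Suppose that the construction has size at most $b=2m-3+\iota(q)$. After padding with zeros, the odd map takes values in $\mathbb R^b$. We have $b-r=\iota(q)-q-1$, so (3) gives $q\le2(b-r)-2$ for large $q$.

By (F3), $E$ has a complement of rank $b-r$ in a trivial bundle. By (F4), $\mathbb{RP}^q$ then immerses in dimension $q+b-r=\iota(q)-1$. This contradicts the definition of $\iota(q)$. $\square$

### B.5 Proof of Theorem 3.5

Call a node $v\ne1$ *axial* if $y_v$ is parallel to $y_1$, and *ordinary* otherwise. There is at most one axial node. On the ordinary nodes, the relation $[u,v]=0$ is an equivalence relation. It has at least two classes because $X$ is non-coplanar.

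Say that hub 2 is *in use* if $\theta\ge1/3$, and that hub 3 is *in use* if $\theta\le2/3$. The definitions give three facts.

- (a) A hub in use is ordinary.
- (b) Step 1 joins every $v\in W$ to a hub in use.
- (c) For $v\in W$, we have $\kappa_v>0$ exactly when $[a,v]>0$ for every hub $a$ in use.

If $\kappa_*=0$, all ordinary hubs lie in one class. Some $v\in W$ lies in another class, and $\kappa_v>0$ by (c). Hence $\kappa>0$ at every cloud of $\mathcal S_m$.

**Part 1.** The total supply and the total demand are positive. So all interval endpoints in Step 3 are continuous, E(3)-invariant functions of $X$. The intersection of two open intervals is nonempty under an open condition on their endpoints, and the conditions of Step 1 are open too. This proves stability and invariance. The pairs are found by merging two sorted lists, so the construction takes $O(m)$ operations.

**Part 2.** Node 1 is adjacent to all other nodes, so the graph is connected. At most one $v\in W$ has $\theta\in(a_v,b_v)$. Hence Step 1 creates at most $(m-1)+1+(m-2)=2m-2$ edges.

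No node of $W$ has both positive demand and positive supply. The two partitions in Step 3 therefore have at most $(m-3)+2$ nonempty intervals in total, and at most $m-2$ overlapping pairs. By (b), each pair adds at most one new edge. The total is at most $3m-4$.

**Part 3.** Call an edge $uv$ *good* if $[u,v]>0$. We first show that the good edges connect all ordinary nodes.

Suppose that both hubs are ordinary. If $\kappa_*>0$, the edge $23$ is good. Otherwise $*$ has no supply, so its demand is paired with some $t\in W$ with $\kappa_t>0$. This node is adjacent to both hubs, and by (c) it lies outside their common class. In either case, the ordinary hubs lie in a single component $C$ of the good edges. The same holds trivially when only one hub is ordinary.

By (b) and (c), every $t\in W$ with $\kappa_t>0$ lies in $C$. Now let $v\in W$ be ordinary, and let $a$ be a hub in use adjacent to it. If $[a,v]>0$, then $v\in C$. Otherwise $\kappa_v=0$, so $v$ has positive demand and is paired with some $t$ of positive supply. There are two cases.

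- If $t\in W$, then $t\in C$ and $[a,t]>0$. Since $v$ is in the class of $a$, the edge $vt$ is good.
- If $t=*$, then $[2,3]>0$ and $v$ is adjacent to both hubs. Its edge to the hub other than $a$ is good.

Hence $C$ contains all ordinary nodes.

Consider a velocity field that preserves all active attributes to first order. It preserves $\|y_v\|^2$ for each node and $\langle y_u,y_v\rangle$ for each edge. Also, $\sum_v\dot y_v=0$. After subtracting an infinitesimal rotation about the centroid, we may assume $\dot y_1=0$.

Each $\dot y_v$ is then orthogonal to both $y_1$ and $y_v$. For ordinary $v$, we can thus write $\dot y_v=\omega_v\,y_1\times y_v$. An edge $uv$ between ordinary nodes gives
$$(\omega_u-\omega_v)\det(y_1,y_u,y_v)=0.$$
So all $\omega_v$ are equal. Subtracting the corresponding rotation about $y_1$ brings node 1 and all ordinary nodes to rest. The axial node, if there is one, is at rest because $\sum_v\dot y_v=0$. The original velocity field was therefore a rigid motion.

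**Part 4.** Let $y'_i$ be the centered points of the second cloud. The edges $12$, $13$, $23$ and the node attributes determine the Gram matrix of the first three vectors. After an orthogonal transformation, we may assume $y'_i=y_i$ for $i\le3$.

Assign each $v\in W$ to an adjacent hub $a\in\{2,3\}$. Then $y'_v$ is either $y_v$ or its mirror image in the plane spanned by $y_1$ and $y_a$. Let $S_a$ be the set of nodes assigned to $a$ with $y'_v\ne y_v$.

The normals of the two planes are linearly independent, because $y_1,y_2,y_3$ are. So the identity $\sum_v(y_v-y'_v)=0$ gives
$$\det\Big(y_1,\ y_a,\ \sum_{v\in S_a}y_v\Big)=0\qquad(a=2,3).$$
If $S_a\ne\emptyset$, the left side is a nonzero rational polynomial in $X$, since the centered vectors of all nodes except the other hub can be prescribed freely. This contradicts algebraic independence. Hence $S_2=S_3=\emptyset$, and the clouds are congruent. $\square$

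### B.6 Proof of Proposition 3.6

For part 1, choose the lexicographically first basis among the differentials of the squared pairwise distances. Their matroid is E(3)-invariant and has rank $3m-6$.

For part 2, fix a pair $uv$. Choose a non-coplanar cloud in which every point except $x_u$ lies in one plane. Move $x_v$ by $+\delta$ or by $-\delta$ along the normal of that plane. The two resulting clouds have the same distances on all pairs except $uv$, where they differ. Since $\delta$ is arbitrarily small, $uv$ must be an edge.

For part 3, start from the coplanar cloud and fix a pair $uv$. Lift $x_u$ by $\delta$, and lift $x_v$ by $+\delta$ or by $-\delta$. Again the two clouds differ only in the distance $uv$, so $uv$ must be an edge. $\square$
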